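# A short proof of the generalised convexity of the radial squared-kernel discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gauthier's theorem on the radial squared-kernel discrepancy, a rescaling-invariant criterion for the Nyström approximation of integral operators. The setting is the original one: a separable reproducing kernel Hilbert space (RKHS) of measurable functions, and σ-finite positive measures that integrate the diagonal of the kernel. The theorem gives the directional derivatives of the criterion. It also states that the criterion is quasiconvex, and pseudoconvex on the cone of measures whose potentials are not orthogonal to that of the initial measure. We derive these assertions from one identity, obtained by expanding a square. The isometry between integral operators and potentials that underlies the criterion is proved by a single application of dominated convergence.

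## 1. Introduction

An integral operator with positive-semidefinite (PSD) kernel $K$ can be approximated by replacing its measure $\mu$ with a simpler measure $\nu$. Choosing $\nu$ is an optimisation problem, and the convexity properties of the error determine whether first-order conditions identify its solutions.

### 1.1. Context and motivations

Gauthier and Suykens [4] measured the error by the squared Hilbert-Schmidt (HS) distance between the two operators on the RKHS of $K$. They called it the *squared-kernel discrepancy* (SKD). Minimising the SKD over the non-negative multiples of $\nu$ gives the *radial SKD*.

Gauthier [2] established two theorems on these criteria. The first [2, Theorem 3.1] identifies the HS inner product of two integral operators with the inner product of two potentials in the RKHS of $|K|^2$. The second [2, Theorem 4.3] gives the quasiconvexity, directional derivatives and pseudoconvexity of the radial SKD, and so supports its minimisation by first-order methods. Hutchings and Gauthier [6] used the finite-dimensional version for column sampling. Zverovich, Hutchings and Gauthier [8, Theorem 3.1] state it for convex quadratic maps on $\mathbb R^N$ that are bounded below.

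The proof of the second theorem in [2] has three independent parts.

- Quasiconvexity is obtained by rescaling the ends of a segment, intersecting rays with the new segment, and using the convexity of the SKD. Degenerate endpoints form a separate case.
- The derivative is obtained by differentiating a quotient.
- Pseudoconvexity is obtained from a chain of inequalities between quotients, ending with the Cauchy-Schwarz inequality.

Another route is through fractional programming. Where the potential is non-zero, the radial SKD is a decreasing function of a linear form divided by a norm, and general results on such ratios apply; see [7, Chapter 9]. The derivative and the degenerate measures then remain to be treated.

### 1.2. Contribution and organisation of the paper

Our contribution is to replace these arguments with an exact expansion of the radial SKD (Lemma 4.1). The expansion has a one-line proof and holds for every pair of admissible measures, degenerate or not. Its remainder is a squared norm. Since the remainder is non-negative, both convexity properties follow. Since it is of second order at measures with non-zero potential, the derivative can be read off.

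Section 2 fixes the framework. Section 3 states the isometry (Theorem 3.1), and Section 4 states the expansion and the main theorem (Theorem 4.2). Both theorems have the full generality of [2]. Section 5 compares the arguments with earlier ones. The proofs are in Appendix A and use no result from the papers cited. A final remark there records a counterexample to one of the four cases of the remaining theorem of [2], which plays no role in our proofs.

## 2. Framework and notations

Let $\mathcal H$ be a separable RKHS of measurable functions, real or complex, on a measurable space $\mathscr X$. Let $K$ be its kernel, and write $k_t=K(\cdot,t)$. Inner products are linear on the left, so that $h(t)=(h\,|\,k_t)_{\mathcal H}$. For an orthonormal basis $\{e_j\}$ of $\mathcal H$, Parseval's identity reads $K(x,t)=\sum_j e_j(x)\overline{e_j(t)}$. Hence $K$ and its diagonal are measurable.

We denote by $\mathcal T_+(K)$ the convex cone of σ-finite positive measures $\mu$ such that
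$$\tau_\mu=\int K(t,t)\,\mathrm d\mu(t)<+\infty .$$

### 2.1. Embedding and integral operator

Let $\mu\in\mathcal T_+(K)$. Since $|h(t)|^2\leqslant\|h\|_{\mathcal H}^2K(t,t)$, the natural map $\iota_\mu:\mathcal H\to L^2(\mu)$ is bounded. The operator $L_\mu=\iota_\mu^*\iota_\mu$ is self-adjoint and satisfies
$$(f\,|\,L_\mu h)_{\mathcal H}=\int f\,\overline h\,\mathrm d\mu,\qquad f,h\in\mathcal H. \tag{2.1}$$
Taking $f=k_x$ shows that $(L_\mu h)(x)=\int K(x,t)h(t)\,\mathrm d\mu(t)$.

### 2.2. Potentials of measures

By the Schur product theorem, $|K|^2=K\overline K$ is a real PSD kernel. Let $\mathcal G$ be its real RKHS. Each $g\in\mathcal G$ is a pointwise limit of linear combinations of the functions $|k_t|^2$, so it is measurable. It also satisfies $|g(t)|\leqslant\|g\|_{\mathcal G}K(t,t)$.

For $\mu\in\mathcal T_+(K)$, the Riesz representation theorem therefore gives a unique $g_\mu\in\mathcal G$, the *potential* of $\mu$, such that
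$$(g\,|\,g_\mu)_{\mathcal G}=\int g\,\mathrm d\mu,\qquad g\in\mathcal G. \tag{2.2}$$
The map $\mu\mapsto g_\mu$ preserves linear combinations with non-negative coefficients. Taking $g=|k_t|^2$ in (2.2) and $f=h=k_t$ in (2.1), we get
$$g_\mu(t)=\int|K(x,t)|^2\,\mathrm d\mu(x)=(L_\mu k_t\,|\,k_t)_{\mathcal H}. \tag{2.3}$$

## 3. Hilbert-Schmidt norms and squared-kernel discrepancy

The following statement is [2, Theorem 3.1].

**Theorem 3.1.** *Let $\mu,\nu\in\mathcal T_+(K)$. Then $L_\mu$ and $L_\nu$ are HS operators, $K\in L^2(\mu\times\nu)$, and*
$$(L_\mu\,|\,L_\nu)_{\mathrm{HS}(\mathcal H)}=\|K\|^2_{L^2(\mu\times\nu)}=(g_\mu\,|\,g_\nu)_{\mathcal G}=\int g_\mu\,\mathrm d\nu=\int g_\nu\,\mathrm d\mu .$$

The SKD between $\mu$ and $\nu$ thus has the two expressions
$$D_\mu(\nu)=\|L_\mu-L_\nu\|^2_{\mathrm{HS}(\mathcal H)}=\|g_\mu-g_\nu\|_{\mathcal G}^2 .$$

## 4. Radial SKD and residuals

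From now on, $\mu\in\mathcal T_+(K)$ is fixed, and norms and inner products without a subscript are those of $\mathcal G$. The radial SKD is
$$R_\mu(\nu)=\min_{c\geqslant0}D_\mu(c\nu)=\min_{c\geqslant0}\|cg_\nu-g_\mu\|^2,\qquad \nu\in\mathcal T_+(K).$$

Set $c_\nu=(g_\mu\,|\,g_\nu)/\|g_\nu\|^2$ if $g_\nu\neq0$, and $c_\nu=0$ otherwise. By Theorem 3.1, $c_\nu\geqslant0$. Moreover, $c_\nu>0$ exactly when $\nu$ lies in the convex cone
$$\mathscr D_\mu=\{\nu\in\mathcal T_+(K)\;:\;(g_\mu\,|\,g_\nu)>0\}.$$

The vector $c_\nu g_\nu$ is the orthogonal projection of $g_\mu$ onto the span of $g_\nu$. Thus, for every $\nu\in\mathcal T_+(K)$, the *residual* $r_\nu=c_\nu g_\nu-g_\mu$ satisfies
$$(g_\nu\,|\,r_\nu)=0\qquad\text{and}\qquad R_\mu(\nu)=\|r_\nu\|^2=\|g_\mu\|^2-c_\nu^2\|g_\nu\|^2. \tag{4.1}$$

### 4.1. An exact expansion

**Lemma 4.1.** *For all $\nu,\eta\in\mathcal T_+(K)$,*
$$R_\mu(\eta)=R_\mu(\nu)+2c_\eta\,(g_\eta\,|\,r_\nu)+\|r_\eta-r_\nu\|^2 . \tag{4.2}$$
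*In particular,*
$$(g_\eta\,|\,r_\nu)\geqslant0\quad\Longrightarrow\quad R_\mu(\eta)\geqslant R_\mu(\nu). \tag{4.3}$$

A first-order Taylor expansion at $\nu$ would have the coefficient $c_\nu$ in the middle term. Using $c_\eta$ instead makes the remainder a square.

### 4.2. Generalised convexity

For $\nu,\eta\in\mathcal T_+(K)$, consider the directional derivative
$$\Theta(\nu;\eta)=\lim_{\rho\to0^+}\frac{R_\mu\big((1-\rho)\nu+\rho\eta\big)-R_\mu(\nu)}{\rho}.$$
The main theorem is [2, Theorem 4.3].

**Theorem 4.2.** *Let $\mu,\nu,\eta\in\mathcal T_+(K)$.*

*(i) The map $R_\mu$ is quasiconvex on $\mathcal T_+(K)$: for all $\rho\in[0,1]$,*
$$R_\mu\big((1-\rho)\nu+\rho\eta\big)\leqslant\max\{R_\mu(\nu),R_\mu(\eta)\}.$$

*(ii) The limit $\Theta(\nu;\eta)$ exists in $[-\infty,+\infty)$, and*
$$\Theta(\nu;\eta)=\begin{cases}2c_\nu\,(g_\eta\,|\,c_\nu g_\nu-g_\mu)&\text{if }g_\nu\neq0,\\ 0&\text{if }g_\nu=0\text{ and }\eta\notin\mathscr D_\mu,\\ -\infty&\text{if }g_\nu=0\text{ and }\eta\in\mathscr D_\mu.\end{cases}$$

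*(iii) If $\nu\in\mathscr D_\mu$ and $\Theta(\nu;\eta)\geqslant0$, then $R_\mu(\eta)\geqslant R_\mu(\nu)$. In particular, $R_\mu$ is pseudoconvex on $\mathscr D_\mu$.*

**Remark 4.3.** Keeping the remainder in (4.2) gives a quantitative form of (iii). Under the same hypotheses, and by Theorem 3.1,
$$R_\mu(\eta)-R_\mu(\nu)\geqslant\|r_\eta-r_\nu\|^2=\|c_\eta L_\eta-c_\nu L_\nu\|^2_{\mathrm{HS}(\mathcal H)} .$$
This applies, for instance, when $\nu\in\mathscr D_\mu$ minimises $R_\mu$ over a convex subset of $\mathcal T_+(K)$ containing $\eta$. ⊲

## 5. Concluding discussion

The proof of Theorem 4.2 rests on the orthogonality in (4.1) and the expansion of one square. It needs no reparametrisation of segments, no quotient rule, no Cauchy-Schwarz inequality and no theorem on ratios. Measures with null potential are treated separately only in (ii), where the statement itself distinguishes them. Our step-by-step comparison is with the proof in [2]. We have not examined the finite-dimensional proof of [6], which is reproduced in the appendix of [8].

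Some ingredients are known. The description of $R_\mu$ by an orthogonal projection comes from [2] and is also used in [8]. Implication (4.3) says that $r_\nu$ is a quasi-subgradient in the sense of Greenberg and Pierskalla [5], and the passage from such an implication to quasiconvexity is classical. What we add is the use of (4.2) as the common source of the three assertions.

For Theorem 3.1, the gain is more modest and lies in the prerequisites. The proof in [2] quotes from [4] the convergence of the basis expansion of $K$ in $L^2(\mu\times\nu)$. One can also integrate the rank-one operators $h\mapsto h(t)k_t$ in $\mathrm{HS}(\mathcal H)$; see [1], and see [3] for the associated coisometry onto the RKHS of $|K|^2$. The argument below is a direct form of the classical trace computation for covariance operators. It needs neither convergence on the product space nor operator-valued integrals.

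## Appendix A. Proofs and further remarks

**Proof of Theorem 3.1.** Let $\{e_j\}$ be an orthonormal basis of $\mathcal H$. Let $P_n$ be the orthogonal projection onto the span of the $e_j$ with $j\leqslant n$, so that $P_nk_t=\sum_{j\leqslant n}\overline{e_j(t)}\,e_j$. Applying (2.1) to $\nu$ gives
$$\sum_{j\leqslant n}(L_\mu e_j\,|\,L_\nu e_j)_{\mathcal H}=\int\sum_{j\leqslant n}(L_\mu e_j)(t)\,\overline{e_j(t)}\,\mathrm d\nu(t)=\int(L_\mu P_nk_t\,|\,k_t)_{\mathcal H}\,\mathrm d\nu(t).$$
The last integrand has modulus at most $\|L_\mu\|_{\mathrm{op}}K(t,t)$, and it tends to $g_\mu(t)$ by (2.3). By dominated convergence,
$$\sum_j(L_\mu e_j\,|\,L_\nu e_j)_{\mathcal H}=\int g_\mu\,\mathrm d\nu<+\infty .$$
The case of two equal measures shows that $L_\mu$ and $L_\nu$ are HS, so the left side is their HS inner product. The right side equals $\|K\|^2_{L^2(\mu\times\nu)}$ by (2.3) and Tonelli's theorem. By (2.2), it also equals $(g_\mu\,|\,g_\nu)_{\mathcal G}=(g_\nu\,|\,g_\mu)_{\mathcal G}=\int g_\nu\,\mathrm d\mu$. ∎

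**Proof of Lemma 4.1.** We have
$$\|r_\eta\|^2=\|r_\nu\|^2+2(r_\eta-r_\nu\,|\,r_\nu)+\|r_\eta-r_\nu\|^2 .$$
Since $r_\eta-r_\nu=c_\eta g_\eta-c_\nu g_\nu$ and $(g_\nu\,|\,r_\nu)=0$, this is (4.2). Then (4.3) follows from $c_\eta\geqslant0$. ∎

**Proof of Theorem 4.2.** Write $\xi=(1-\rho)\nu+\rho\eta$, so that $g_\xi=(1-\rho)g_\nu+\rho g_\eta$.

(i) By (4.1),
$$0=(g_\xi\,|\,r_\xi)=(1-\rho)(g_\nu\,|\,r_\xi)+\rho\,(g_\eta\,|\,r_\xi).$$
The two inner products on the right cannot both be negative. By (4.3), $R_\mu(\nu)\geqslant R_\mu(\xi)$ or $R_\mu(\eta)\geqslant R_\mu(\xi)$.

(ii) Let $\rho\in(0,1]$. Since $(g_\xi\,|\,r_\nu)=\rho\,(g_\eta\,|\,r_\nu)$, identity (4.2) gives
$$\frac{R_\mu(\xi)-R_\mu(\nu)}{\rho}=2c_\xi\,(g_\eta\,|\,r_\nu)+\frac{\|c_\xi g_\xi-c_\nu g_\nu\|^2}{\rho}.$$

If $g_\nu\neq0$, then near $\rho=0$ the coefficient $c_\xi$ is a rational function of $\rho$ with non-vanishing denominator. Hence $c_\xi=c_\nu+O(\rho)$ and $c_\xi g_\xi-c_\nu g_\nu=O(\rho)$. The right side therefore tends to $2c_\nu(g_\eta\,|\,r_\nu)$.

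If $g_\nu=0$, then $R_\mu(\nu)=\|g_\mu\|^2$. Also $g_\xi=\rho g_\eta$, so $R_\mu(\xi)=R_\mu(\eta)$. By (4.1), the left side is $-c_\eta^2\|g_\eta\|^2/\rho$. This is zero if $\eta\notin\mathscr D_\mu$, and tends to $-\infty$ otherwise.

(iii) Here $g_\nu\neq0$ and $c_\nu>0$. By (ii), $\Theta(\nu;\eta)\geqslant0$ means that $(g_\eta\,|\,r_\nu)\geqslant0$, and (4.3) applies. ∎

**Remark A.1.** The argument also covers the signed setting of [8, Theorem 3.1]. Fix a vector $a$ in a real inner-product space, and let $R(u)=\min_{c\geqslant0}\|cu-a\|^2$. Set $c_u=(a\,|\,u)/\|u\|^2$ if $(a\,|\,u)>0$, and $c_u=0$ otherwise. Then $r_u=c_uu-a$ satisfies
$$R(u)=\|r_u\|^2,\qquad c_u\,(u\,|\,r_u)=0,\qquad (u\,|\,r_u)\geqslant0 .$$
The first two relations suffice for Lemma 4.1, and the third then suffices for the proof of (i). At points where $c_u>0$, the proofs of (ii) and (iii) are unchanged. Thus $R$ is quasiconvex on the whole space and pseudoconvex on $\{u:(a\,|\,u)>0\}$. For the quadratic map $x\mapsto(x-\alpha)^TQ(x-\alpha)$ of [8], with $Q$ symmetric and PSD, take $u=Q^{1/2}x$ and $a=Q^{1/2}\alpha$. ⊲

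**Remark A.2.** The remaining theorem of [2], Theorem 3.11 there, asserts the convexity of four projection-based criteria. The fourth is
$$C(\nu)=\|\iota_\mu E_\nu\|^2_{\mathrm{HS}},\qquad E_\nu=L_\mu-\Pi_\nu L_\mu\Pi_\nu,$$
where $\Pi_\nu$ is the orthogonal projection of $\mathcal H$ onto $(\ker\iota_\nu)^\perp$. This criterion need not be convex.

Take $K(x,t)=x^Tt$ on $\mathbb R^3$, and identify $k_t$ with $t$. Let $\mu=\delta_u+\delta_v$, with $u=(1,1,1)^T$ and $v=(1,0,-4)^T$. Then, with Euclidean norms,
$$L_\mu=\begin{pmatrix}2&1&-3\\1&1&1\\-3&1&17\end{pmatrix},\qquad C(\nu)=|E_\nu u|^2+|E_\nu v|^2 .$$
Along the segment $\nu_\rho=\delta_{(1,0,0)}+\rho\,\delta_{(0,1,0)}$, the projection keeps the first coordinate for $\rho=0$ and the first two for $\rho\in(0,1]$. Hence
$$C(\nu_0)=|(-2,3,15)|^2+|(12,-3,-71)|^2=5432,$$
$$C(\nu_\rho)=|(-3,1,15)|^2+|(12,-4,-71)|^2=5436,\qquad\rho\in(0,1].$$
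So $C(\nu_{1/2})>\tfrac12\big(C(\nu_0)+C(\nu_1)\big)$. The example concerns only the fourth criterion. ⊲
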